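# Importance sampling with random pre-samples in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how well importance sampling can perform when its density is a mixture of kernels centered at $m$ random pre-samples from the failure region. The $n$ uncertain parameters are standard Gaussian and the failure probability is bounded away from zero. The kernels are symmetric log-concave densities, or mixtures of these, and both kernels and weights may depend arbitrarily on the pre-samples. For failure regions that contain a convex set of non-vanishing probability, the smallest relative second moment of the estimator is shown to be of order

$$1+\sqrt{n/\log 2m}+n^{-1/4}\sqrt{(c_*n-\log m)_+}$$

in probability, uniformly in $m$. Here $c_*=(3\log\tau-1/\tau)/2$ and $\tau$ is the golden ratio. The coefficient of variation can thus be kept bounded if and only if $\log m\ge c_*n-O(\sqrt n)$, which means about $1.511^n$ pre-samples. With equal weights, and for unions of half-spaces that each have non-vanishing probability, the last term becomes $n^{1/4}m^{-1/n}$ and the threshold becomes $n^{n/4}e^{-O(n)}$. The lower bounds need no assumption on the shape of the failure region. The upper bounds are attained by explicit Gaussian mixtures.

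*Keywords:* Importance sampling; Kernel density; Pre-samples; Reliability

## 1. Introduction

Assessing the reliability of a structure often requires a failure probability that depends on many uncertain parameters. Let $\Theta\in\mathbb R^n$ collect these parameters, and let it have the standard Gaussian probability density function (PDF) $q$. For a failure region $F\subset\mathbb R^n$, the quantity sought is $p=P(F)=\int_Fq$. Importance sampling draws from an importance sampling density (ISD) $f$ and averages $\mathbb I_F\,q/f$. The coefficient of variation (c.o.v.) for a single draw, $\Delta_{IS}$, is given by

$$\Delta_{IS}^2+1=\frac1{p^2}\int_F\frac{q(x)^2}{f(x)}\,dx. \tag{1}$$

It vanishes when $f=q(\cdot\mid F)$. This motivates generating *pre-samples* $X_1,\dots,X_m$ from $q(\cdot\mid F)$ and taking $f$ to be a mixture of kernels centered at them [1,2]. In fixed dimension, kernel ISDs have a well-developed theory [3,4].

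Au and Beck [5] called importance sampling *applicable in high dimensions* if $\Delta_{IS}$ stays bounded as $n\to\infty$. They noted that pre-samples have norm of order $\sqrt n$. For Gaussian kernels with identity covariance, they gave an order-of-magnitude argument suggesting exponentially large variability, and they left undecided whether interaction among the pre-samples could prevent it. Katafygiotis and Zuev [6] later explained the difficulties of importance sampling in high dimensions geometrically.

The closest quantitative study is that of Biroli and Mézard [7]. For equal weights, a common isotropic kernel and $m$ exponential in $n$, they obtain the relative entropy of the kernel estimate to leading order in $n$. Relative entropy governs the cost of importance sampling on a logarithmic scale [8], so that accuracy does not separate a bounded c.o.v. from one growing like a power of $n$. Other recent work avoids $n$-dimensional kernels. A single Gaussian fitted to the pre-samples can succeed with $m\gg n^2$ [9], and Beh and Morio [10] use kernels only for one- and two-dimensional marginals.

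The question asked here is the following. *If each pre-sample may have its own kernel and its own weight, chosen with full knowledge of $F$ and of all the pre-samples, what is the smallest c.o.v. that $m$ pre-samples can give in dimension $n$?* For non-vanishing failure probabilities and symmetric log-concave kernels, we answer it up to constant factors for every $m$. The lower bounds hold for failure regions of any shape. The matching upper bounds hold under geometric conditions that include linear limit states.

Section 2 defines the class of ISDs. Section 3 describes the two mechanisms that determine the answer. Section 4 states the results, and Section 5 applies them to examples. The proofs are given in the appendices.

## 2. Definition of pre-sample ISDs

Throughout, $P$ is the standard Gaussian measure, $\Phi$ is the standard Gaussian distribution function, and $N(x;a,\Sigma)$ is the Gaussian PDF with mean $a$ and covariance $\Sigma$. Fix $\varepsilon\in(0,1/2]$. As in [5], the failure probability is not allowed to vanish.

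**Postulate 1.** $P(F)\ge\varepsilon$.

The pre-samples $X_1,\dots,X_m$ are independent with PDF $q(\cdot\mid F)$. Probabilities over the pre-samples, and over any other variables used to build the ISD, are written $\Pr$.

**Definition 1.** A *kernel centered at* $X$ is a log-concave PDF $K$ with $K(X+y)=K(X-y)$ for all $y$, or a finite or continuous mixture of such PDFs. A *pre-sample ISD* has the form

$$f=\sum_{i=1}^m w_iK_i,\qquad w_i\ge0,\quad\sum_iw_i=1, \tag{2}$$

where $K_i$ is a kernel centered at $X_i$. It is *equally weighted* if all $w_i=1/m$.

The definition covers Gaussian and Student kernels with arbitrary individual scale matrices, as well as uniform, Laplace and Epanechnikov kernels. Some restriction on shape is needed. The PDF $[q(x)+q(x-2X)]/2$ is symmetric about $X$ and gives $q/f\le2$, but only because it contains $q$ itself.

Since $f$ is random, so is $\Delta_{IS}$. A sequence of ISDs is called *applicable* if $\Delta_{IS}$ is bounded in probability as $n\to\infty$.

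We also fix a tolerance $\eta\in(0,1)$. The symbols $c$, $C$ and $n_0$ denote positive constants that depend only on $\varepsilon$ and $\eta$, and they may change from line to line.

## 3. Basic mechanisms

### 3.1. Stretching the kernels

For the ISD $f=N(\cdot\,;X,I)$ one has $\int q^2/f=\exp\|X\|^2$, which is exponential in $n$ when $X$ is a pre-sample. Stretching the kernel along $X$ changes this completely. The rank-one inversion formula gives

$$\frac{N(x;X,I+XX^T)}{q(x)}=\frac1{\sqrt{e(1+\|X\|^2)}}\exp\left[\frac{(1+\langle x,X\rangle)^2}{2(1+\|X\|^2)}\right]. \tag{3}$$

Consider therefore

$$f_0(x)=\frac1m\sum_{i=1}^mN(x;X_i,I+X_iX_i^T). \tag{4}$$

By (3) and Jensen's inequality, $q/f_0\le[e(1+m^{-1}\sum_i\|X_i\|^2)]^{1/2}$. Since $\mathrm E\|X_i\|^2\le n/\varepsilon$, Markov's inequality shows that, with probability at least $1-\eta$,

$$q(x)/f_0(x)\le C\sqrt n\quad\text{for all }x. \tag{5}$$

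Exponential growth can thus be avoided even with one pre-sample. What remains to be determined is the exact polynomial loss.

### 3.2. Weighting the pre-samples

The following count is heuristic and serves only to motivate the results. Kernels of covariance $uI$ reproduce $q$ if their centers have covariance $(1-u)I$. About $u^{-n/2}$ such centers are needed to cover the typical set of $q$. A standard Gaussian vector has the required small norm with probability about $\exp\{n[u+\log(1-u)]/2\}$. This suggests

$$\frac{\log m}{n}\approx-\frac12\,[\,u+\log u+\log(1-u)\,].$$

The right side is smallest when $u^2+u=1$. The minimizer is $u=1/\tau$, and the minimum is $c_*$, where

$$\tau=\frac{1+\sqrt5}2,\qquad c_*=\frac12\Big(3\log\tau-\frac1\tau\Big)=0.4128\ldots,\qquad e^{c_*}=1.511\ldots \tag{6}$$

### 3.3. A family combining the two

Let $0<u\le1$ and $0\le\delta\le u$, with $\rho^2=1-u+\delta>0$. Draw standard Gaussian vectors $\zeta_i$, independent of each other and of the pre-samples, and put

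$$V_i=\frac{\delta}{\rho^2}X_i+\frac{\sqrt{\delta(1-u)}}{\rho}\,\zeta_i .$$

Define the pre-sample ISD

$$f_{u,\delta}(x)=\sum_{i=1}^mw_i\,N(x;X_i,uI+V_iV_i^T),\qquad w_i\propto\exp\left[-\tfrac12(\rho^{-2}-1)\|X_i\|^2\right]. \tag{7}$$

It is equally weighted when $\delta=u$, and $f_{1,1}=f_0$.

## 4. Analysis of applicability

The results are expressed through two quantities, in which $a_+=\max(a,0)$:

$$\Lambda=1+\sqrt{\frac n{\log 2m}}+\frac{\sqrt{(c_*n-\log m)_+}}{n^{1/4}}, \tag{8}$$

$$\Lambda_{\rm eq}=1+\sqrt{\frac n{\log 2m}}+\frac{n^{1/4}}{m^{1/n}}. \tag{9}$$

### 4.1. ISD with arbitrary kernels

**Proposition 1.** *Assume Postulate 1, and let $n\ge n_0$ and $m\ge1$. The following statements hold with probability at least $1-\eta$.*

1. *There is a set $G$ with $P(G^c)\le\varepsilon/2$ such that every pre-sample ISD satisfies*
$$\int_Gf\le C/\Lambda\qquad\text{and}\qquad\Delta_{IS}^2+1\ge c\Lambda .$$
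2. *The same is true, with another set $G$ and with $\Lambda_{\rm eq}$ in place of $\Lambda$, for every equally weighted pre-sample ISD. If $F\subset\{\|x\|^2\ge n\}$, this holds for arbitrary weights.*

The proof does not use independence of the pre-samples. It therefore covers pre-samples produced by a stationary Markov chain, as in [2].

The set $G$ shows that the loss is not merely a tail effect in the variance. Suppose $\Lambda\to\infty$ and a run uses $o(\Lambda)$ draws. With probability tending to one, no draw falls in $G$. The contribution to the estimate from outside $G$ has mean at most $\varepsilon/2$, and $\varepsilon$ may be taken to be any fixed fraction of $p$. Such a run therefore grossly underestimates $p$.

### 4.2. ISD with stretched kernels

**Proposition 2.** *Assume Postulate 1, and let $n\ge n_0$ and $m\ge1$. With probability at least $1-\eta$, the ISD $f_0$ in (4) satisfies*

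$$\Delta_{IS}^2+1\le C\sqrt{\frac n{\min(\log2m,\ \sqrt n)}}. \tag{10}$$

For $m\le1.5^n$ this matches Proposition 1. In that range, (4) is optimal up to a constant for every failure region satisfying Postulate 1. Additional pre-samples help slowly until $\log m$ reaches $\sqrt n$. From there to $1.5^n$ they improve the c.o.v. by at most a constant factor.

### 4.3. ISD with optimized weights

To profit from weighting, the failure region must contain points of small norm.

**Postulate 2.** $P(\rho\Theta\in F)\ge\varepsilon$ for every $\rho\in[1/\tau,1]$.

This holds, for a suitable $\varepsilon$, whenever $F$ contains a closed convex set $F'$ with $P(F')\ge\Phi(-\beta)$ for a fixed $\beta\ge0$. To see this, let $\theta^*$ be the point of $F'$ nearest the origin, so that $\|\theta^*\|\le\beta$. Put $a=(1-\rho)\theta^*/\rho$, which has norm at most $\beta$. By convexity, $\Theta\in F'$ implies $\rho(\Theta+a)\in F'$. The Cauchy–Schwarz inequality then gives $P(\rho\Theta\in F')\ge\Phi(-\beta)^2e^{-\beta^2}$.

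**Proposition 3.** *Assume Postulate 2, and let $n\ge n_0$ and $m\ge1$. Put*

$$A=1+5/\sqrt\varepsilon,\qquad\delta=\frac2n\,(c_*n-\log m+A\sqrt n)_+ .$$

*Take $f=f_{1/\tau,\delta}$ if $\delta\le1/10$, and $f=f_0$ otherwise. Then $\Delta_{IS}^2+1\le C\Lambda$ with probability at least $1-\eta$.*

Thus $\Lambda$ is the exact order of the optimum under Postulate 2. When $\log m\ge c_*n+A\sqrt n$, no stretching is needed and the ISD is

$$f(x)\propto\sum_{i=1}^m\exp\left[-\frac\tau2\left(\|X_i\|^2+\|x-X_i\|^2\right)\right]. \tag{11}$$

### 4.4. ISD with equal weights

**Proposition 4.** *Let $F$ be a measurable union of half-spaces, each of probability at least $\varepsilon$. Let $n\ge n_0$, $m\ge1$ and $u=e^4m^{-2/n}$. Take the equally weighted ISD $f=(f_{u,u}+f_0)/2$ if $u\le1/2$, and $f=f_0$ otherwise. Then $\Delta_{IS}^2+1\le C\Lambda_{\rm eq}$ with probability at least $1-\eta$.*

None of these ISDs depends on $\eta$. Applicability is therefore equivalent to boundedness of (8) or (9), which gives the following.

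**Corollary 1.** *Let $F$ and $m$ depend on $n$, with $\varepsilon$ fixed.*

1. *Under Postulate 2, an applicable sequence of pre-sample ISDs exists if and only if $\log m\ge c_*n-O(\sqrt n)$.*
2. *For $F$ as in Proposition 4, an applicable sequence of equally weighted pre-sample ISDs exists if and only if $\log m\ge\frac n4\log n-O(n)$.*

*In both cases, necessity requires only Postulate 1.*

## 5. Illustrative examples

### 5.1. Example 1

Let $F$ be a half-space with a fixed reliability index. All four propositions apply, and they give the following orders for the smallest value of $\Delta_{IS}^2+1$.

| Number of pre-samples $m$ | Optimized weights | Equal weights |
|---|---|---|
| Fixed | $n^{1/2}$ | $n^{1/2}$ |
| $n^k$, $k>0$ fixed | $(n/\log n)^{1/2}$ | $(n/\log n)^{1/2}$ |
| From $e^{\sqrt n}$ to $1.5^n$ | $n^{1/4}$ | $n^{1/4}$ |
| $\exp(c_*n-n^b)$, $1/2\le b<1$ | $n^{b/2-1/4}$ | $n^{1/4}$ |
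| $B^n$, $B\ge e^{c_*}$ fixed | $1$ | $n^{1/4}$ |
| $n^{bn}$, $0<b\le1/4$ | $1$ | $n^{1/4-b}$ |

### 5.2. Example 2

In the first-excursion example of [5], a linear oscillator fails when its response exceeds $d$ times the final response standard deviation. The failure region contains a half-space of reliability index $d$, so Postulate 2 holds with $\varepsilon=\Phi(-\tau d)$. The optimized-weights column of the table therefore applies, with $n$ the number of time steps. The simulations in [5] found a c.o.v. of about 2 using $n$ design points. Kernels centered at pre-samples need about $1.511^n$ centers to keep it bounded.

### 5.3. Example 3

For $F=\{\|x\|^2\ge n\}$ the failure probability tends to $1/2$, but there are no pre-samples of small norm. By Proposition 1, applicability requires $\log m\ge\frac n4\log n-O(n)$ for any choice of weights. Hence Postulate 2 cannot be replaced by Postulate 1 in Proposition 3.

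## 6. Conclusions

The best c.o.v. obtainable from symmetric log-concave kernels centered at pre-samples has been determined up to constants. The setting is that of Gaussian parameters and non-vanishing failure probabilities, with the conditions on $F$ given in Section 4.

The inapplicability suggested in [5] holds for all such kernels and all weights, up to an explicit exponential number of pre-samples. The unavoidable loss is nevertheless only polynomial. The optimal c.o.v. is of order $n^{1/4}$ for one pre-sample, and of order $n^{1/8}$ over the whole range from $e^{\sqrt n}$ to $1.5^n$.

The constants depend on $\varepsilon$. The results therefore do not cover failure probabilities that tend to zero with $n$, nor do they show that an applicable ISD improves on standard Monte Carlo simulation. For practice, they support using pre-samples to estimate the parameters of an ISD, as in [9,10], rather than as centers of $n$-dimensional kernels.

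## Appendix A. Lower bounds

In both appendices, a bounded number of exceptional events is handled by replacing $\eta$ with a fixed fraction of itself.

We use the fact that marginals of log-concave PDFs are log-concave, together with two published inequalities.

* If $\nu$ is a log-concave probability measure on $\mathbb R^n$ and $Q$ is a polynomial of degree at most two, then $\nu(|Q|\le\alpha)\le C_0(\alpha/\|Q\|_{L^2(\nu)})^{1/2}$, where $C_0$ is an absolute constant (Carbery and Wright [11, Theorem 8]).
* A non-negative random variable $R$ with a log-concave PDF satisfies $\mathrm ER^k\le k!\,(\mathrm ER)^k$ for all integers $k\ge1$ [12].

The first step shows that a kernel cannot place much mass in a thin shell while also moving inward from its center.

**Proposition 5.** *Let $Y$ be drawn from a kernel centered at a fixed point $X$. For all $\alpha,t>0$,*

$$\Pr\left(\big|\|Y\|^2-n\big|\le\alpha,\ \ \langle Y-X,X\rangle\le-t\right)\le2C_0\sqrt{\alpha/t}. \tag{12}$$

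**Proof.** The bound is preserved by mixing, so assume that the law $\nu$ of $Y$ is log-concave. The event is empty if $X=0$, so assume $X\ne0$. Put

$$Q(y)=\|y\|^2-n,\qquad L(y)=\langle y-X,X\rangle,\qquad b=\mathrm E|L(Y)| .$$

Since $Q(y)-Q(2X-y)=4L(y)$, symmetry gives $\mathrm E|Q|\ge2b$.

The variable $L$ has a symmetric log-concave PDF, so the PDF of $|L|$ is also log-concave. The moment inequality gives

$$z:=\mathrm Ee^{-L/(2b)}=\mathrm Ee^{L/(2b)}\le\mathrm Ee^{|L|/(2b)}\le2 .$$

Define the log-concave probability measure $d\nu'=z^{-1}e^{-L/(2b)}d\nu$. By Cauchy–Schwarz,

$$2b\le\mathrm E|Q|\le\left(\mathrm E\,Q^2e^{-L/(2b)}\right)^{1/2}\left(\mathrm E\,e^{L/(2b)}\right)^{1/2}=z\,\|Q\|_{L^2(\nu')} .$$

Hence $\|Q\|_{L^2(\nu')}\ge b$. On $\{L\le-t\}$ we have $d\nu\le2e^{-t/(2b)}d\nu'$. Applying the Carbery–Wright inequality to $\nu'$ bounds the probability in (12) by $2C_0e^{-t/(2b)}\sqrt{\alpha/b}$. The claim follows because $\sqrt x\,e^{-x/2}\le1$ for $x=t/b$. □

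**Proof of Proposition 1.** Write $f(G)=\int_Gf$. If $P(G^c)\le\varepsilon/2$, then $P(F\cap G)\ge p/2$. By (1) and Cauchy–Schwarz,

$$\Delta_{IS}^2+1\ge\frac{P(F\cap G)^2}{p^2f(G)}\ge\frac1{4f(G)} .$$

It thus suffices to find such a set with $f(G)\le C/\lambda$, where $\lambda$ is the largest term in (8) or (9). A term bounded by a constant is handled by $G=\mathbb R^n$.

Let $\alpha=\sqrt{8n/\varepsilon}$ and $\Omega=\{x:|\|x\|^2-n|\le\alpha\}$. Chebyshev's inequality gives $P(\Omega^c)\le\varepsilon/4$. We use repeatedly that each $X_i$ has a PDF bounded by $q/\varepsilon$.

*Step 1: the term $\sqrt{n/\log2m}$.* Suppose first that $\log2m\le\sqrt n$. The Chernoff bound $P(\|\Theta\|^2\le n/4)\le e^{-0.3n}$ shows that all $\|X_i\|\ge\sqrt n/2$, except with probability $m\varepsilon^{-1}e^{-0.3n}$.

Put $a^2=2\log(2m/\varepsilon)$ and

$$G=\{x:|\langle x,X_i\rangle|\le a\|X_i\|\text{ for all }i\}.$$

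Then $P(G^c)\le me^{-a^2/2}=\varepsilon/2$, and $a\le\sqrt n/4$ for large $n$. The marginal of $K_i$ in the direction of $X_i$ is symmetric and unimodal about $\|X_i\|$. At distance at least $\sqrt n/4$ from that point, its density is at most $2/\sqrt n$. Hence

$$f(G)\le4a/\sqrt n\le C\sqrt{(\log2m)/n}.$$

If $\log2m>\sqrt n$, the term is at most $n^{1/4}$. When $\log m\le c_*n/2$, it is then dominated, up to a constant, by the last term of each of (8) and (9). When $\log m>c_*n/2$, it is bounded.

*Step 2: the last term of $\Lambda$.* Let $g=c_*n-\log m$. The term is bounded if $g<2\alpha$, so assume $g\ge2\alpha$. For independent standard Gaussian vectors $\Theta$ and $\Theta'$,

$$\mathrm E\exp\left[\tau\langle\Theta-\Theta',\Theta'\rangle-\frac{\|\Theta\|^2-n}{2\tau}\right]=e^{n/(2\tau)}\tau^{-3n/2}=e^{-c_*n}. \tag{13}$$

Indeed, in each coordinate this is a Gaussian integral whose precision matrix has diagonal entries $1+1/\tau=\tau$ and $1+2\tau$, and off-diagonal entries $-\tau$. Its determinant is $\tau+\tau^2=\tau^3$.

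Put $t=g/(2\tau)$ and $H_i=\{x:\langle x-X_i,X_i\rangle>-t\}$. By (13) and Markov's inequality,

$$\mathrm E\,P\Big(\Omega\cap\bigcup_iH_i\Big)\le\frac m\varepsilon\exp\Big(-c_*n+\tau t+\frac\alpha{2\tau}\Big)=\frac1\varepsilon\exp\Big(-\frac g2+\frac\alpha{2\tau}\Big)\le\frac{e^{-\alpha/2}}\varepsilon .$$

Thus $G=\Omega\setminus\bigcup_iH_i$ has $P(G^c)\le\varepsilon/2$, except with probability $4\varepsilon^{-2}e^{-\alpha/2}$. Applying Proposition 5 to each kernel gives

$$f(G)\le2C_0\sqrt{\alpha/t}\le Cn^{1/4}/\sqrt g .$$

*Step 3: the last term of $\Lambda_{\rm eq}$.* Put $r^2=e^{-3}nm^{-2/n}$ and $t=r^2/4$. The term is a constant multiple of $\sqrt{t/\alpha}$, so assume $t\ge\alpha$.

A ball of radius $r$ has volume at most $(2\pi er^2/n)^{n/2}$. Its Gaussian measure is therefore at most $(er^2/n)^{n/2}=e^{-n}/m$. Let $G$ be $\Omega$ with the balls of radius $r$ about all the pre-samples removed. Then $P(G^c)\le\varepsilon/2$ for large $n$.

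If $\|X_i\|^2\ge n-t$ and $x\in G$, then

$$2\langle x-X_i,X_i\rangle=\|x\|^2-\|X_i\|^2-\|x-X_i\|^2\le\alpha+t-4t\le-2t .$$

Proposition 5 gives $K_i(G)\le2C_0\sqrt{\alpha/t}$ for these indices.

By Chebyshev's inequality, the expected fraction of the remaining indices is at most $2n/(\varepsilon t^2)=(\alpha/t)^2/4$. With probability at least $1-\eta$, this fraction is at most $C\sqrt{\alpha/t}$. Hence $f(G)\le C\sqrt{\alpha/t}$ for equal weights. If $F\subset\{\|x\|^2\ge n\}$, there are no remaining indices and the bound holds for all weights. □

## Appendix B. Upper bounds

### B.1. Decomposition of the kernels

Consider the ISD (7). Choose $s_0\in(0,1]$ with $s_0^2\delta\le n^{-1/2}$. For $s\in[0,s_0]$, put

$$h=s^2\delta,\qquad\mu_i=X_i-(1-s)V_i,\qquad g_s(x)=\sum_iw_iN(x;\mu_i,uI).$$

The $i$-th kernel in (7) is the average of $N(\cdot\,;X_i-zV_i,uI)$ over a standard Gaussian scalar $z$. The PDF of $z$ exceeds $1/5$ on $[0,1]$, so

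$$f_{u,\delta}\ge\frac15\int_0^{s_0}g_s\,ds. \tag{14}$$

We introduce a reference law, written $\tilde P$ with expectation $\tilde{\mathrm E}$. Under it, $U$, $V$ and $\xi$ are independent centered Gaussian vectors with covariances $(1-u)I$, $\delta I$ and $I$. Set

$$X=U+V,\qquad\mu=U+sV,\qquad Y=\mu+\sqrt u\,\xi .$$

Then $X$ has covariance $\rho^2I$, and $Y$ has PDF $q_h=N(\cdot\,;0,(1+h)I)$. The law of $V$ given $X$ is that of $V_i$ given $X_i$.

Define

$$W(X)=\frac{N(X;0,\rho^2I)}{q(X)},\qquad Z(x)=W(X)\,\frac{N(x;\mu,uI)}{q(x)},$$

and define $Z_i$ in the same way from $(X_i,V_i)$. With $\bar W=m^{-1}\sum_iW(X_i)$, we have $g_s/q=\sum_iZ_i/(m\bar W)$. For any $\psi$ for which the expectations exist, Bayes' theorem gives

$$\mathrm E\,[Z_i(x)\,\psi(x,X_i,V_i)]=\frac{q_h(x)}{p\,q(x)}\ \tilde{\mathrm E}\,[\mathbb I_F(X)\,\psi(x,X,V)\mid Y=x]. \tag{15}$$

Finally, since $nh^2\le1$, for $n\ge2$ we have

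$$\int\frac{q_h^2}q=(1-h^2)^{-n/2}\le2,\qquad\int\frac{q^2}{q_h}=\Big(1+\frac{h^2}{1+2h}\Big)^{n/2}\le\sqrt e. \tag{16}$$

### B.2. A general bound

The next proof combines two known devices. The first is the truncation of a likelihood ratio used in soft covering [13]; see also [8]. The second is Talagrand's method of extending a lower bound from one set of fixed Gaussian measure by convexity and concentration [14,15].

**Proposition 6.** *Let $n\ge2$, $u\in[1/\tau,1]$, $P(F)\ge\varepsilon$ and $P(\rho\Theta\in F)\ge\varepsilon$. Put $\gamma=\varepsilon^3\eta/128$. Suppose that some $M>0$ satisfies*

$$\sup_{0\le s\le s_0}\tilde P(Z(Y)>M)\le\frac\varepsilon2,\qquad M\,[\,1+n(1-u+s_0^2\delta)\,]\le\gamma m. \tag{17}$$

*Then $\int q^2/f_{u,\delta}\le C/s_0$ with probability at least $1-\eta$.*

**Proof.** Fix $s$. Put $\kappa=(1-u)/u\le1/\tau$ and $D(x)=[\mu-(1-u)x]/u$, and define $D_i$ likewise. Since $\log Z_i$ is quadratic,

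$$\log Z_i(y)=\log Z_i(x)+\langle D_i(x),y-x\rangle-\tfrac\kappa2\|y-x\|^2. \tag{18}$$

Given $Y$, the vector $\mu$ is Gaussian with mean $rY$ and covariance $ruI$, where $r=(1-u+h)/(1+h)\le1$. Hence

$$D(Y)=\frac h{1+h}\,Y+\sqrt{r/u}\ \zeta, \tag{19}$$

where $\zeta$ is standard Gaussian and independent of $Y$. The first term has mean square norm at most $1$. In particular, $\tilde{\mathrm E}\|D(Y)\|^2\le1+2n(1-u+h)$.

*Step 1: truncated sums.* Let

$$S(x)=\frac1m\sum_iZ_i(x)\,\mathbb I\{Z_i(x)\le M\},\qquad T(x)=\frac1m\sum_iZ_i(x)D_i(x)\,\mathbb I\{Z_i(x)\le M\}.$$

Write $\bar S$ and $\bar T$ for their expectations, and $\|\cdot\|_k$ for the norm of $L^k(q)$. By (15)–(17),

$$\|\bar S\|_1=p^{-1}\tilde P(X\in F,\ Z(Y)\le M)\ge\varepsilon/2,\qquad\|\bar S\|_2\le\sqrt2/\varepsilon .$$

For any event $E$, the vector $\tilde{\mathrm E}[\mathbb I_E\,\zeta\mid Y]$ has norm at most $1$, because its component in each direction is at most $1$. So (15) and (19) give $\|\bar T\|_1\le(1+\sqrt2)/\varepsilon$.

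By independence of the summands, followed by (15) and (17),

$$\mathrm E\left[\|S-\bar S\|_2^2+\|T-\bar T\|_2^2\right]\le\frac M{m\varepsilon}\left(1+\tilde{\mathrm E}\|D(Y)\|^2\right)\le\frac{2\gamma}\varepsilon .$$

The expression in square brackets therefore exceeds $(\varepsilon/4)^2$ with probability at most $\eta/4$. Also $\mathrm E\bar W\le1/\varepsilon$. Hence, with probability at least $1-\eta/2$,

$$\|S\|_1\ge\varepsilon/4,\qquad\|S\|_2\le2/\varepsilon,\qquad\|T\|_1\le4/\varepsilon,\qquad\bar W\le4/(\varepsilon\eta). \tag{20}$$

*Step 2: extension to the whole space.* Assume (20) and put $b=\varepsilon^4/512$. Cauchy–Schwarz gives $P(S\ge\varepsilon/8)\ge(\varepsilon/8)^2/\|S\|_2^2\ge2b$. By Markov's inequality, the set

$$B=\{x:S(x)\ge\varepsilon/8,\ \ \|T(x)\|\le4/(\varepsilon b)\}$$

has $P(B)\ge b$.

For $x\in B$, retain only the indices with $Z_i(x)\le M$. Apply Jensen's inequality to (18), with probabilities proportional to $Z_i(x)$. For every $y$, this gives

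$$\frac{g_s(y)}{q(y)}\ge\frac{S(x)}{\bar W}\exp\left[\frac{\langle T(x),y-x\rangle}{S(x)}-\frac\kappa2\|y-x\|^2\right].$$

If $d(y)$ is the distance from $y$ to $B$, it follows that $q/g_s\le C\exp(Cd+\kappa d^2/2)$. The Gaussian isoperimetric inequality [16] gives $P(d>t)\le1-\Phi(\Phi^{-1}(b)+t)$ for $t>0$. Since $\kappa\le1/\tau<1$, integration yields $\int q^2/g_s\le C_1$, where $C_1$ depends only on $\varepsilon$ and $\eta$.

*Step 3: averaging over $s$.* Let $J$ be the set of $s\in[0,s_0]$ for which $\int q^2/g_s\le C_1$. Its complement has expected length at most $\eta s_0/2$. Thus $|J|\ge s_0/2$ with probability at least $1-\eta$. By (14) and Jensen's inequality,

$$\int\frac{q^2}{f_{u,\delta}}\le\frac5{|J|^2}\int_J\left(\int\frac{q^2}{g_s}\right)ds\le\frac{10C_1}{s_0}.\qquad\square$$

By (1), the conclusion implies $\Delta_{IS}^2+1\le C/s_0$.

### B.3. Proofs of Propositions 2–4

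**Proof of Proposition 2.** For $m$ below any constant $m_0(\varepsilon,\eta)$, the claim follows from (5). For larger $m$, take $u=\delta=1$ and

$$s_0^2=\ell/n,\qquad\ell=(\varepsilon/4)\min(\log m,\sqrt n).$$

Here $W=1$, $\mu=sX$ and $\log Z(Y)=\langle\mu,\xi\rangle+\|\mu\|^2/2$. Therefore

$$\tilde{\mathrm E}|\log Z(Y)|\le\sqrt\ell+\ell/2\le1/2+\ell .$$

By Markov's inequality, the first condition in (17) holds with $\log M=(1+2\ell)/\varepsilon$. Since $M\le e^{1/\varepsilon}\sqrt m$, the second condition, $M(1+\ell)\le\gamma m$, holds for $m\ge m_0$. Proposition 6 now gives (10). □

**Proof of Proposition 3.** If $\delta>1/10$, then $c_*n-\log m\ge n/40$ for large $n$. Thus $\Lambda\ge cn^{1/4}$, and Proposition 2 suffices.

Otherwise let $u=1/\tau$, so that $\rho^2=\tau^{-2}+\delta\in[\tau^{-2},1/2]$. Take $s_0=\min\{1,(\delta\sqrt n)^{-1/2}\}$. We have

$$\log Z(Y)=-n\log\rho-\frac n2\log u-\frac{\rho^{-2}-1}2\|X\|^2-\frac12\|\xi\|^2+\frac12\|Y\|^2 .$$

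Adding the standard deviations of the three random terms shows that its standard deviation is at most $3\sqrt n$. Its mean is $n\,j(\rho^2)+nh/2$, where

$$j(v)=\tfrac12(v-1-\log v-\log u).$$

Now $j(\tau^{-2})=c_*$, and $j'(v)\le-1/2$ for $v\le1/2$. The mean is therefore at most $c_*n-\delta n/2+\sqrt n/2$. By Chebyshev's inequality, the first condition in (17) holds with

$$\log M=c_*n-\delta n/2+(A-\tfrac12)\sqrt n .$$

The definition of $\delta$ gives $M\le me^{-\sqrt n/2}$, so the second condition holds for large $n$. Proposition 6 applies by Postulate 2, and $1/s_0\le1+(\delta\sqrt n)^{1/2}\le C\Lambda$. □

**Proof of Proposition 4.** If $u>1/2$, then $\Lambda_{\rm eq}\ge cn^{1/4}$ and Proposition 2 suffices. Otherwise take $\delta=u$ and $s_0=\min\{1,(u\sqrt n)^{-1/2}\}$. Then $W=1$ and $1/s_0\le C\Lambda_{\rm eq}$.

Put $k=1-u+su\le1$ and $a=k/(1+h)\in(0,1)$. Given $Y=x$, the vector $X$ is Gaussian with mean $ax$ and covariance $\sigma^2I$, where $\sigma^2=1-ak\ge1-a$. In particular, $(1-a)/\sigma\le1$.

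Each $x\in F$ belongs to one of the half-spaces, say with unit normal $v$ and reliability index $\beta$. Then $\langle x,v\rangle\ge\beta$ and $\Phi(-\beta)\ge\varepsilon$. Since $\varepsilon\le1/2$,

$$\tilde P(X\in F\mid Y=x)\ge\Phi\big(-(1-a)\beta/\sigma\big)\ge\varepsilon .$$

In this proof let $S=(ms_0)^{-1}\sum_i\int_0^{s_0}Z_i\,ds$, with expectation $\bar S$. By (14), $f/q\ge s_0S/10$. By (15), for $x\in F$,

$$\bar S(x)\ge\frac\varepsilon{s_0}\int_0^{s_0}\frac{q_h(x)}{q(x)}\,ds\ge\varepsilon e^{-\sqrt n/2}. \tag{21}$$

The first inequality, Jensen's inequality and (16) give $\int_Fq/\bar S\le\sqrt e/\varepsilon$.

If $\|x\|^2\le2n$, then $Z_i(x)\le u^{-n/2}e^n=me^{-n}$. Hence $\operatorname{Var}S(x)\le e^{-n}\bar S(x)$. For such $x\in F$, Chebyshev's inequality and (21) give

$$\Pr\big(S(x)<\bar S(x)/2\big)\le4\varepsilon^{-1}e^{-n/2}.$$

Let $E=\{x\in F:S(x)<\bar S(x)/2\}$. Since $P(\|\Theta\|^2>2n)\le2/n$, we obtain $\mathrm E\,P(E)\le C/n$.

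With probability at least $1-\eta$, both $P(E)\le C/n$ and (5) hold. Using $f\ge f_0/2$ on $E$, we conclude that

$$\int_F\frac{q^2}f\le\frac{20}{s_0}\int_F\frac q{\bar S}+C\sqrt n\,P(E)\le\frac C{s_0}\le C\Lambda_{\rm eq}.\qquad\square$$
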